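# Alternating steepest descent beyond the nuclear norm phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tanner and Wei observed that alternating steepest descent (ASD) and its scaled variant, ScaledASD, complete random low rank matrices from little more entries than there are degrees of freedom. We determine the high dimensional limit of both algorithms under severe undersampling, with exact line-search, a spectral start, and no regularization or resampling. The limit is a single deterministic iteration, common to uniformly random sampling and to all sufficiently expanding deterministic patterns. We deduce that, for every aspect ratio, both algorithms reach any fixed accuracy in a bounded number of iterations at sample sizes where nuclear norm minimization fails. As the aspect ratio tends to zero their phase transition tends to the number of degrees of freedom, whereas nuclear norm minimization needs twice as many entries.

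*Keywords:* Matrix completion, steepest descent, exact line-search, phase transition, expander graphs

## 1. Introduction

Matrix completion asks for a matrix $Z^0\in\mathbb R^{m\times n}$ of rank $r$, given its entries $P_\Omega(Z^0)$ on a set $\Omega$ of size $p$. The difficulty of an instance is measured by
$$\delta=\frac p{mn}\quad\text{and}\quad\rho=\frac{r(m+n-r)}p,$$
and a generic $Z^0$ is not determined by the data when $\rho>1$. Two standard approaches are the convex program [8]
$$\min_Z\|Z\|_*\quad\text{subject to}\quad P_\Omega(Z)=P_\Omega(Z^0),\tag{1}$$
and local descent, over $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{n\times r}$, on
$$f(X,Y)=\tfrac12\|P_\Omega(Z^0-XY^T)\|_F^2.\tag{2}$$
Tanner and Wei [20] introduced ASD and ScaledASD for (2). For products of Gaussian factors and small $\delta$, they found that the two methods share a phase transition, near $\rho=0.9$. For (1) the corresponding benchmark, at low rank and aspect ratio $\gamma=m/n\le1$, is
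$$\rho_{\rm nuc}(\gamma)=\frac{1+\gamma}{2(1+\sqrt\gamma+\gamma)}\in\Big[\frac13,\frac12\Big),$$
which is known from the theory of Gaussian measurements [10, 19].

Existing guarantees do not show this advantage of descent. Unregularized gradient descent [9, 18] and scaled gradient descent with projections [21] have been analysed with a number of entries at least quadratic in $r$. The optimal worst case order $nr\log n$ for incoherent matrices was recently reached for (1) in [12, 23], and for a specially designed non-convex method in [13], following [7]. These results give exact recovery, but only for $\rho=O(1/\log n)$. The spectral estimate of [17] allows constant $\rho$, but its error is small only when $\rho$ is small. The guarantees for expander patterns in [5, 6] need at least order $r^2$ entries per row. Sharp predictions come from statistical physics, for Bayesian message passing [15] and for gradient descent in a rank one model with Gaussian measurements [16].

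*We prove that ASD and ScaledASD, unmodified, have a higher phase transition than nuclear norm minimization at every aspect ratio, and that this phase transition tends to $\rho=1$ for elongated matrices.* As in the experiments of [20], success means reaching a prescribed relative error.

Sec. 2 states the results. Sec. 3 defines the limiting iteration and analyses its convergence. Secs. 4 and 5 show that the algorithms follow it, and Sec. 6 proves the failure of (1).

## 2. Alternating steepest descent and its phase transition

Alg. 1 is the method of [20] with a particular starting point. Its first half-step produces the best fitting multiple of the rank $r$ truncated SVD of the data.

> **Algorithm 1** ASD and ScaledASD
>
> **Input:** $P_\Omega(Z^0)$, $X_0=0$, and $Y_0$ the leading $r$ right singular vectors of $P_\Omega(Z^0)$
>
> **Repeat**
> 1. $D=P_\Omega(Z^0-X_kY_k^T)Y_k$. ScaledASD replaces $D$ by $D(Y_k^TY_k)^{-1}$.
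> 2. $X_{k+1}=X_k+tD$, where $t$ minimizes $f(X_k+tD,Y_k)$.
> 3. $D=P_\Omega(Z^0-X_{k+1}Y_k^T)^TX_{k+1}$. ScaledASD replaces $D$ by $D(X_{k+1}^TX_{k+1})^{-1}$.
> 4. $Y_{k+1}=Y_k+tD$, where $t$ minimizes $f(X_{k+1},Y_k+tD)$.

Let $Z^0=X_\star Y_\star^T$, where the factors have independent centred Gaussian entries. Their scale is immaterial, and we take variances $1/m$ for $X_\star$ and $1/n$ for $Y_\star$. We let $n\to\infty$ with $\delta\to0$, $m/n\to\gamma\in(0,1]$ and $r(m+n-r)/p\to\rho\in(0,1)$.

The patterns $\Omega$ are deterministic, with indicator matrices $A$. We assume that they are *admissible*: uniformly, rows have $(1+o(1))\delta n$ entries and columns have $(1+o(1))\delta m$ entries, and for some fixed $\nu>0$,
$$\|A-\delta\mathbf 1\mathbf 1^T\|\le\delta n^{1-\nu}.\tag{3}$$
This forces $r\asymp\delta n\gtrsim n^{2\nu}$. When $r$ is at least a fixed power of $n$, biregular Ramanujan patterns are admissible, and so are uniformly random patterns with probability $1-O(n^{-2})$.

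An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. Convergence w.o.p. means that every fixed tolerance is met w.o.p.

**Theorem 2.1.** *There are numbers $\varepsilon_k=\varepsilon_k(\rho,\gamma)$, defined in Sec. 3, such that for both algorithms, all admissible patterns and every fixed $k$,*
$$\|X_kY_k^T-Z^0\|_F/\|Z^0\|_F\to\varepsilon_k\quad\text{w.o.p.}$$
*Either $\varepsilon_k>(1-\rho)^2/1000$ for all $k$, or there is $k_0$ such that*
$$\varepsilon_k\le\big(1-c_0(1-\rho)^2\big)^{k-k_0}\quad\text{for all }k\ge k_0,\tag{4}$$
*where $c_0>0$ is an absolute constant.*

**Theorem 2.2.** *The alternative (4) holds in each of the following cases.*

*(a) $\gamma\in(0,1]$ and $\rho\le1.08\,\rho_{\rm nuc}(\gamma)$.*

*(b) $\rho\le\rho_0$ and $\gamma\le\gamma_0$, where $\rho_0<1$ is arbitrary and $\gamma_0>0$ depends only on $\rho_0$.*

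**Theorem 2.3.** *If $\rho>\rho_{\rm nuc}(\gamma)$, there is $\varepsilon>0$ such that w.o.p. every solution of (1) has relative Frobenius error at least $\varepsilon$.*

Under (4), any fixed accuracy $\varepsilon$ is reached in $k_0+O((1-\rho)^{-2}\log(2/\varepsilon))$ iterations, independently of the dimensions. By a diagonal argument, the conclusions at a given accuracy also hold, with probability tending to one, for uniform sampling at every sufficiently small fixed $\delta$.

## 3. The limiting iteration

Put
$$\beta_1^2=\lim\frac r{\delta n}=\frac{\gamma\rho}{1+\gamma},\qquad\beta_2^2=\lim\frac r{\delta m}=\frac\rho{1+\gamma}.$$
Then $\beta_1\le\beta_2$, $\beta_1^2+\beta_2^2=\rho$ and
$$2(\beta_1^2+\beta_1\beta_2+\beta_2^2)=\rho/\rho_{\rm nuc}.\tag{5}$$

A *ternary tree* is either a leaf $\circ$ or an ordered triple $(\alpha,\kappa,\lambda)$ of ternary trees. Let $\mathcal H$ be the real Hilbert space with orthonormal basis $e_\tau$ indexed by finite ternary trees. Put $e=e_\circ$ and $z=e\otimes e$. We identify $\mathcal H\otimes\mathcal H$ with the Hilbert–Schmidt operators, and write $|\cdot|$ for all Hilbert space norms. The rule
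$$W(e_\alpha\otimes e_\kappa\otimes e_\lambda)=e_{(\alpha,\kappa,\lambda)}$$
defines an isometry onto $e^\perp$. For $x\in\mathcal H$ define $\hat x:\mathcal H\to\mathcal H\otimes\mathcal H$ by $\langle\hat xy,R\rangle=\langle x,W(R\otimes y)\rangle$. Its Hilbert–Schmidt norm is $|x-\langle x,e\rangle e|$.

The limiting sampling operator is
$$\mathcal A(x,y)=x\otimes y+\beta_1\hat xy+\beta_2(\hat yx)^T,\tag{6}$$
which we extend linearly to tensors of finite rank. It satisfies $\mathcal Az=z$ and $|\mathcal A(x,y)|\le3|x||y|$. Define $M(R)$ by $\langle M(R)y,x\rangle=\langle R,\mathcal A(x,y)\rangle$, that is,
$$M(R)=R+\beta_1S_R+\beta_2S_{R^T}^*,\qquad S_Ry=W(R\otimes y).\tag{7}$$

The operator $M(z)$ is a rank one perturbation of an operator of norm at most $\beta_1+\beta_2$, so it has at most one singular value above that level. Substitution shows that there is one, namely $\sigma=\sqrt{(1+\beta_1^2)(1+\beta_2^2)}$. Its unit singular vectors are determined by
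$$\bar u=\bar c_1e+\bar s_1S_z\bar v,\qquad\bar v=\bar c_2e+\bar s_2S_z\bar u,\qquad\bar c_i^2=1-\bar s_i^2=\frac{1-\beta_1^2\beta_2^2}{1+\beta_i^2},\tag{8}$$
with nonnegative coefficients. These are the familiar values for spiked matrices [4].

The *limiting iteration* is ASD for $|z-\mathcal A(x,y)|^2$, started at $(x_0,y_0)=(0,\bar v)$. With $R=z-\mathcal A(x,y)$, it alternately moves $x$ along $M(R)y$ and $y$ along $M(R)^*x$, using exact line-search. We set $\varepsilon_k=|z-x_k\otimes y_k|$.

**Lemma 3.1.** *If $\beta_1>0$, all search directions, all line-search denominators, and all factors other than $x_0$ are nonzero.*

*Proof.* Define heights by ${\rm ht}(\circ)=0$ and ${\rm ht}(\alpha,\kappa,\lambda)=\max({\rm ht}\,\alpha+1,{\rm ht}\,\kappa+1,{\rm ht}\,\lambda)$. The first direction is $\sigma\bar u$, and $\bar u,\bar v$ involve heights $0$ and $1$.

Suppose $x,y\ne0$ and the largest height in their supports is $h\ge1$. The part of $R$ involving height $h$ is that of $-x\otimes y$, so it is nonzero. Hence $S_Ry$ has a nonzero part of height $h+1$, which the other terms of (7) cannot cancel. Thus $g=M(R)y$ and the updated factor are nonzero. Also $\mathcal A(g,y)\ne0$, since $\langle R,\mathcal A(g,y)\rangle=|g|^2$. The other half-step is symmetric. □

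### 3.1. Local convergence analysis

For $x,y\neq0$ write $x\otimes y=a\,u\otimes v$ with $u=x/|x|$ and $v=y/|y|$. Put
$$c_1=\langle u,e\rangle,\quad c_2=\langle v,e\rangle,\quad s_i=\sqrt{1-c_i^2},\quad c=c_1c_2,\quad s=s_1s_2.$$
Then $2s\le s_1^2+s_2^2\le2(1-c)$. The error $E=z-x\otimes y$ and the residual $R=\mathcal AE$ satisfy
$$|E|^2=1+a^2-2ac,\qquad|R-E|\le a\omega,\qquad\omega=\beta_1s_1+\beta_2s_2.\tag{9}$$
This bound plays the role of Gordon's inequality [11].

Let $\Gamma^2=|M(R)v|^2+|M(R)^*u|^2$ and $H=\frac12(e-c_1u)\otimes(e-c_2v)$, so that $|H|=s/2$. The tensor $E-2H$ is orthogonal to $H$ and has the form $g\otimes v+u\otimes g'$ with $g'\perp v$. Therefore
$$|\langle R,\mathcal A(E-2H)\rangle|\le\Gamma|E|.\tag{10}$$

**Lemma 3.2.** *If $|R|\le1$, $1/5\le a\le10$ and $\beta_1+\beta_2s_2\le0.9$, the next iteration decreases $|R|^2$ by at least $\Gamma^2/C$, for an absolute constant $C$.*

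*Proof.* Rescaling the factors inversely does not affect their products, so take $y=v$. Let the two half-steps decrease $|R|^2$ by $\Delta_1,\Delta_2$, and let the first produce $x',R'$. Exact line-search gives
$$\Delta_1=|R-R'|^2\ge|M(R)v|^2/9,\qquad\Delta_2\ge|M(R')^*x'|^2/(9|x'|^2).$$
By (6), $|\mathcal A(g,v)|\ge|g|/10$, so $|x'-x|\le10\sqrt{\Delta_1}$. Hence $|x'|\le20$ and $|M(R')^*x'-M(R)^*x|\le C\sqrt{\Delta_1}$. Together these give $\Gamma^2\le C(\Delta_1+\Delta_2)$. □

**Lemma 3.3.** *If $\varepsilon_{k_0}\le(1-\rho)^2/1000$, then (4) holds.*

*Proof.* Let $\eta=(1-\rho)/100$ and suppose $|E|\le\eta$. Since $|E|^2=(1-a)^2+2a(1-c)$, we have $|a-1|\le\eta$, $s\le|E|^2$ and $a\omega\le\sqrt{\rho a}\,|E|$. By (9),
$$25\eta|E|\le|R|\le2|E|.$$
By (10), $|R|^2\le\Gamma|E|+3s|R|\le\Gamma|E|+|R|^2/2$, so $\Gamma\ge12\eta|R|$. The hypotheses of Lem. 3.2 hold, because $\beta_1^2<1/2$ and $s_2\le2\eta$.

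At iteration $k_0$ we have $|E|\le10\eta^2$ and $|R|\le20\eta^2$. The residual does not increase along any line-search segment, so the path never reaches $|E|=\eta$. Each later iteration therefore multiplies $|R|^2$ by at most $1-144\eta^2/C$. □

### 3.2. Global convergence analysis

Thm. 2.2(a) follows from the next three lemmas, in which we assume $\beta_1^2+\beta_1\beta_2+\beta_2^2\le0.54$. By (5) this is the hypothesis of part (a). By Cauchy–Schwarz it implies
$$(\beta_1A_1+\beta_2A_2)^2\le0.72\,(A_1^2-A_1A_2+A_2^2)\quad\text{for all }A_1,A_2\in\mathbb R.\tag{11}$$
In particular $\beta_1+\beta_2<0.85$ and $\omega^2\le0.72Q$, where $Q=1-c^2-s+s^2$.

**Lemma 3.4.** *After the first iteration, $|R|^2<0.13$.*

*Proof.* We drop the bars in (8), and note that $cs_2=\beta_2c_2^2$. The tensor $h=\mathcal A(u,v)$ equals $u\otimes v+(\sigma-c)z$, so $|h|^2=\sigma^2+1-c^2$. The first half-step gives $x_1=au$ with $a=\sigma/|h|^2$. Its squared residual is $\psi=1-\sigma^2/|h|^2$, and $a^2=(1-\psi)^2/\sigma^2$.

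The next direction is orthogonal to $v$, by optimality of $a$. By (7) it equals $-a\beta_2g$, where
$$g=W(v\otimes u\otimes u)-cs_2v,\qquad q:=|g|^2=1-c^2s_2^2\ge q_0:=1-\frac{\beta_2^2}{(1+\beta_2^2)^2}.$$
Moreover $\mathcal A(u,g)=u\otimes g+\beta_2(u\otimes v-cs_2^2z)$, which has squared norm $q+\beta_2^2(1-c^2s_2^4)$. So the second half-step gains at least $a^2\beta_2^2q_0^2/(q_0+\beta_2^2)$. Expanding shows that $q_0+\beta_2^2\le q_0^2(1+\beta_2^2)^2$.

Put $b=\rho/2\le0.27$. Since $b\le\beta_2^2<1$ and $\sigma\le1+b$, we obtain
$$|R|^2\le\psi-(1-\psi)^2\frac b{(1+b)^4}.\tag{12}$$
The right side increases with $\psi$. With $t=\beta_1\beta_2\le\min(b,\,0.54-2b)$,
$$\frac\psi{1-\psi}=\frac{2b+3t^2-t^4}{(1+2b+t^2)^2},$$
which increases with $t$ in this range.

If $b\le0.18$, taking $t=b$ gives $\psi\le b(2-b)/(1+4b)<0.1906$. Then (12) is at most $b(2-b)/(1+4b)-0.337b$. This function increases on $[0,0.18]$ and is below $0.13$ at $0.18$.

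If $b\ge0.18$, take $t=0.54-2b\in[0,0.18]$. The polynomial
$$0.2354\,(1.54-t+t^2)^2-(0.54-t+3t^2-t^4)$$
is concave on this interval and positive at both ends, so again $\psi<0.1906$. As $b/(1+b)^4$ increases for $b<1/3$, (12) is at most $0.1906-0.8094^2\cdot0.18/1.18^4<0.13$. □

**Lemma 3.5.** *If $\sqrt{1+a^2-2ac}-a\omega\le\sqrt{0.13}$, then $c>0$ and $s<0.42$.*

*Proof.* If $c\le0$, the left side is at least $\sqrt{1-\omega^2}\ge\sqrt{0.28}$. If $c>0$, Cauchy–Schwarz applied to $(a-c)^2+(1-c^2)$ bounds it below by
$$\sqrt{(1-\omega^2)(1-c^2)}-\omega c=\cos(\arcsin c+\arcsin\omega).$$

Suppose $0.42\le s\le1-c$. Since $Q$ is convex in $s$,
$$\omega^2\le\bar\omega^2:=0.72\max(0.7564-c^2,\,1-c).$$
On $0\le c\le0.58$ we have $\bar\omega\sqrt{1-\bar\omega^2}>0.44$, so $\arcsin\bar\omega$ has Lipschitz constant at most $0.72\cdot1.16/0.88<1$. Hence $\arcsin c+\arcsin\bar\omega$ is largest at $c=0.58$. Its cosine there is $\sqrt{0.6976\cdot0.6636}-0.58\sqrt{0.3024}>0.361>\sqrt{0.13}$, a contradiction. □

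**Lemma 3.6.** *Along any sequence with $|R|^2\le0.13$ we have $1/5\le a\le10$. If also $\Gamma\to0$, then $|E|\to0$.*

*Proof.* The bounds on $a$ follow from $|R|\ge1-3a$ and $|R|\ge0.15a-1$. Pass to a subsequence on which $a,c_1,c_2$ converge.

Let $F=E-H$, so that $|F|^2=|E|^2-3s^2/4$. By (10),
$$|\mathcal AF|^2-|\mathcal AH|^2=\langle\mathcal AE,\mathcal A(E-2H)\rangle\to0.$$
The terms with coefficient $\beta_1$ in $\mathcal AF$ and $\mathcal AH$ have norms summing to at most
$$a|\hat uv|+|c_1|\,|\hat u(e-c_2v)|\le A_1:=s_1\sqrt{a^2+c_1^2s_2^2},$$
because $e-c_2v\perp v$. Those with coefficient $\beta_2$ give $A_2:=s_2\sqrt{a^2+c_2^2s_1^2}$. In the limit, therefore, $|F|\le s/2+\beta_1A_1+\beta_2A_2$. Also $c>0$ and $s<0.42$, by Lem. 3.5.

Use $(\xi+\xi')^2\le4\xi^2+\frac43\xi'^2$, then (11) and $A_1A_2\ge s(a^2+cs)$. This yields
$$(1-0.96Q)a^2-2ca+P\le0,\qquad P=1-2.71s^2+0.96s^4+0.96s^2c(1-c).$$
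The discriminant must be nonnegative, which means
$$P\cdot\Big(0.96+\frac{0.04+0.96s(1-s)}{c^2}\Big)\le1.\tag{13}$$

If $c\le1/2$, the left side is at least $(1-2.71s^2)(1.12+2.2s)$. This concave function exceeds $1$ at $s=0$ and at $s=0.42$, so (13) fails.

For $1/2\le c\le1-s$ both factors in (13) are positive and nonincreasing in $c$. So (13) must also hold at $c=1-s$, where it reads
$$s\,(1.04-3.71s+3.5616s^2-0.9216s^3)\le0.$$
The bracket decreases on $[0,0.42]$ and exceeds $0.04$ at $0.42$. Hence $s=0$. Now (13) gives $c=1$, and the quadratic inequality gives $a=1$. □

*Proof of Thm. 2.2.* (a) By Lems. 3.4 and 3.6, Lem. 3.2 applies at every iteration after the first. So $\Gamma\to0$, and Lems. 3.6 and 3.3 give (4).

(b) When $\beta_1+\beta_2<1$, we have $|\mathcal A(x,y)|\ge(1-\beta_1-\beta_2)|x||y|$, so the stepsizes are locally bounded. The factors after $x_0$ are nonzero because $|R|<1$. Each $\varepsilon_k$ is thus continuous in $(\beta_1,\beta_2)$ in this region. This includes $\beta_1=0$, where a zero direction means no move.

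Take $\beta_1=0$ and $\beta_2<1$. Let $Ty=W(y\otimes e\otimes e)$, and let $\mathcal H_0$ be the closed span of the vectors $T^je$. Then $\bar u=e$ and $\bar v\in\mathcal H_0$. Induction using (7) shows that $x_k\in\mathbb Re$ and $y_k\in\mathcal H_0$. Writing $x\otimes y=e\otimes y'$, we have
$$R=e\otimes(I+\beta_2T^*)(e-y').$$
The $y$-steps are therefore steepest descent steps for a fixed strongly convex quadratic, and the $x$-steps do not increase it. So $\varepsilon_k\to0$.

By continuity and Lem. 3.3, (4) holds in a neighbourhood of the compact segment $\{\beta_1=0,\ 1/2\le\beta_2^2\le\rho_0\}$. Part (a) covers $\rho\le1/2$ when $\gamma$ is small. □

## 4. Polynomial expressions in the data

Let $G$ be the matrix obtained by stacking $X_\star$ and $Y_\star$. A *left field* is an $m\times r$ matrix function of $G$, and a *right field* is an $n\times r$ one. An *edge field* is an $m\times n$ matrix function supported on $\Omega$. Put
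$$\langle X,X'\rangle=\frac1r{\rm tr}\,X^TX',\qquad\langle R,R'\rangle=\frac\delta r{\rm tr}\,R^TR',\qquad\mathcal A(X,Y)=\delta^{-1}P_\Omega(XY^T).$$
Then
$$\langle R,\mathcal A(X,Y)\rangle=\langle RY,X\rangle=\langle R^TX,Y\rangle.\tag{14}$$

A *polynomial field* is a fixed finite expression built from $X_\star,Y_\star$ by linear combinations and the operations $\mathcal A(X,Y)$, $RY$, $R^TX$. Its *value* is obtained by substituting $e$ for both factors, and $\mathcal A(x,y)$, $M(R)y$, $M(R)^*x$ for the operations.

**Theorem 4.1.** *The expected inner product of two polynomial fields of the same type converges to the inner product of their values.*

This will follow from Lems. 4.2 and 4.3. Reducing polynomial iterations to trees is an idea used in [3, 14], and the count in Lem. 4.2 is the Euler characteristic argument of the genus expansion.

View $\Omega$ as a bipartite graph with neighbourhoods $N(i)$, and let $d_i\in\{\delta n,\delta m\}$ be the nominal degree of vertex $i$. In this section only, we rescale so that the rows $g_i$ of $G$ are $\mathcal N(0,I/r)$ and
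$$\mathcal A(X,Y)_{ij}=\sqrt r\langle x_i,y_j\rangle,\qquad(RY)_i=\frac{\sqrt r}{d_i}\sum_{j\in N(i)}R_{ij}y_j.$$
Inner products become averages over vertices or edges. These formulas also define fields on the infinite biregular tree $\mathbb T$ whose degrees are the $d_i$, rounded. There we define inner products by expectations at one vertex or edge, and (14) holds by symmetry.

A monomial unfolds into a sum over the homomorphisms of a finite rooted tree into the graph. A *constrained monomial* is such a sum in which specified pairs of vertices must have different images.

**Lemma 4.2.** *The expected inner products of polynomial fields on $\Omega$ and on $\mathbb T$ differ by $o(1)$. On $\mathbb T$, constrained monomials have bounded norms.*

*Proof.* An inner product of two monomials unfolds into a tree with, say, $\ell$ edges, each carrying a bounded weight $r/d_i$. The summand is a product of $\ell+1$ scalar products of Gaussian rows, and each is attached to a walk between the two rows, which we call a strand.

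To see this, note that a vertex monomial has one open strand ending at its root. The operation $(r/d_i)\sum_j\langle x_i,y_j\rangle y_j'$ joins the open strands of $x_i$ and $y_j$ across the new edge, and extends that of $y'_j$ across it. By induction every edge is traversed exactly twice, and the strands form a connected system when two strands sharing an edge are declared adjacent.

Group the homomorphisms by the partition they induce on the vertices, and apply Wick's formula. A partition into $V$ classes gives a connected quotient multigraph. A Wick pairing joins the strands into $L$ closed walks and contributes $r^{L-\ell-1}$. These walks lie in the binary cycle space of the quotient, which has dimension $\ell-V+1$. A subfamily with zero sum contains both or neither of the traversals of each edge, so by connectedness it is empty or the whole family. Hence $L-1\le\ell-V+1$, and the contribution is at most $r^{1-V}$.

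It remains to count the embeddings of the simple graph underlying the quotient, averaged over the image of the root. If this graph is a tree, the count is of order $r^{V-1}$ and is asymptotically the same on $\Omega$ and $\mathbb T$. If it has a cycle of length $2j\ge4$, the count is zero on $\mathbb T$ and $o(r^{V-1})$ on $\Omega$, because (3) gives
$${\rm tr}(AA^T)^j\le O(r^{2j})+o(r^{2j-2})\,p=o(nr^{2j-1}).$$
Finally, all Wick terms are nonnegative, and constraints only delete terms. □

We now construct fields on $\mathbb T$ that correspond to the basis of $\mathcal H$. Put $\beta(i)=\sqrt{r/d_i}$. For a bounded set $S\subset N(i)$ define $x^\circ_{i\setminus S}=g_i$ and
$$x^{(\alpha,\kappa,\lambda)}_{i\setminus S}=\sum_{j\in N(i)\setminus S}B_j^{\kappa\lambda}\,x^\alpha_{i\setminus(S\cup j)},\qquad B^{\kappa\lambda}_j=\beta(i)\Big(x^\lambda_{j\setminus i}(x^\kappa_{j\setminus i})^T-\mathbb E\,x^\lambda_{j\setminus i}(x^\kappa_{j\setminus i})^T\Big).$$
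Write $x_i^\tau=x^\tau_{i\setminus\emptyset}$ and $w^{\alpha\kappa}_{ij}=\sqrt r\langle x^\alpha_{i\setminus j},x^\kappa_{j\setminus i}\rangle$.

By rotation invariance, the expectation in $B_j^{\kappa\lambda}$ is $r^{-1}\mathbb E\langle x^\kappa_{j\setminus i},x^\lambda_{j\setminus i}\rangle I$. Expanding shows inductively that $x^\tau$ and $w^{\alpha\kappa}$ are combinations of constrained monomials with bounded coefficients.

**Lemma 4.3.** *Write $\tau=(\alpha,\kappa,\lambda)$ and $\tau'=(\alpha',\kappa',\lambda')$, omitting terms that refer to the components of a leaf. Let $[\cdot]$ denote an indicator, and let $j$ be adjacent to $i$. Up to errors tending to zero in $L^2$,*
$$\langle x_i^\tau,x_i^{\tau'}\rangle=[\tau=\tau'],\tag{15}$$
$$\sqrt r\langle x_i^\tau,x_j^{\tau'}\rangle=w_{ij}^{\tau\tau'}+\beta(i)[\lambda=\tau']w_{ij}^{\alpha\kappa}+\beta(j)[\lambda'=\tau]w_{ij}^{\kappa'\alpha'},\tag{16}$$
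$$\frac{\sqrt r}{d_i}\sum_{l\in N(i)}w_{il}^{\alpha\kappa}x_l^{\tau'}=[\kappa=\tau']x_i^\alpha+\beta(i)x_i^{(\alpha,\kappa,\tau')}+\beta(j)[\alpha'=\kappa,\ \kappa'=\alpha]x_i^{\lambda'}.\tag{17}$$

*Proof.* Here $O(\cdot)$ is meant in every fixed $L^q$. We first show by induction that $x^\tau_{i\setminus S}=O(1)$. For fixed unit vectors $\xi,\xi'$, the induction hypothesis and rotation invariance give $B_j\xi=O(r^{-1/2})$ and $\langle\xi',B_j\xi\rangle=O(r^{-1})$. The $B_j$ are independent and centred. By the Marcinkiewicz–Zygmund inequality, any sum $\Sigma$ of them satisfies $\Sigma\xi=O(1)$ and $\langle\xi',\Sigma\xi\rangle=O(r^{-1/2})$.

Now $x^\tau_{i\setminus S}$ is a sum of products $B_{j_1}\cdots B_{j_h}g_i$ over distinct indices. Colour the neighbours randomly with $h$ colours. The sum equals $h^h$ times the average of $\Sigma_1\cdots\Sigma_hg_i$, where the factors sum over different colours and are independent. This proves the bound.

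The same argument applies to the terms containing a given index $j$. Separating the term in which $j$ comes first gives
$$x_i^\tau-x^\tau_{i\setminus j}=d_i^{-1/2}w_{ij}^{\alpha\kappa}x^\lambda_{j\setminus i}+\Delta,\qquad\Delta=O(r^{-1/2}),\quad\langle\Delta,\xi\rangle=O(r^{-1}),\tag{18}$$
for any unit vector $\xi$ determined by the branch at $j$. The last bound holds because the centring term is $O(r^{-1})$, and every remaining product begins with a factor $\Sigma_1$ independent of everything else. Likewise, deleting one more neighbour changes $x^\tau_{i\setminus S}$ by $O(r^{-1/2})$. Applying (18) at both ends of an edge, and using (15), gives (16).

For (15) and (17) we use a law of large numbers. Let $\mathbb E_j$ average over the branch at $j$. Suppose that $U_j=O(1)$ depends on that branch and on finitely many vectors $x^\bullet_{i\setminus j}$, and changes by $O(r^{-1/2})$ when these are replaced by $x^\bullet_{i\setminus\{j,j'\}}$. After this replacement, $U_j$ and $U_{j'}$ are independent given everything outside their two branches. Hence $d_i^{-1}\sum_j(U_j-\mathbb E_jU_j)\to0$ in $L^2$.

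We prove (15) by induction on the total size, the case of two leaves being clear. For $\tau\ne\circ$,
$$\langle x_i^\tau,x_i^{\tau'}\rangle=\sum_j\langle B_j^{\kappa\lambda}x^\alpha_{i\setminus j},x^{\tau'}_{i\setminus j}\rangle+\sum_j\langle B_j^{\kappa\lambda}x^\alpha_{i\setminus j},x_i^{\tau'}-x^{\tau'}_{i\setminus j}\rangle.$$
In the first sum, term $j$ is $O(r^{-1})$, has $\mathbb E_j$-mean zero, and changes by $O(r^{-3/2})$ when $j'$ is deleted. Distinct terms thus have covariance $O(r^{-3})$, and the sum tends to zero. The second sum vanishes if $\tau'=\circ$. Otherwise, by (18), it equals
$$\frac1{d_i}\sum_jw_{ij}^{\alpha\kappa}w_{ij}^{\alpha'\kappa'}\langle x^\lambda_{j\setminus i},x^{\lambda'}_{j\setminus i}\rangle+o(1).$$
We have $\mathbb E_jw_{ij}^{\alpha\kappa}w_{ij}^{\alpha'\kappa'}=\langle x^\alpha_{i\setminus j},x^{\alpha'}_{i\setminus j}\rangle\,\mathbb E\langle x^\kappa_{j\setminus i},x^{\kappa'}_{j\setminus i}\rangle$. The induction hypothesis and the law of large numbers now give (15).

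In (17), replacing $x_l^{\tau'}$ by $x^{\tau'}_{l\setminus i}$ produces the first two terms, by the definition of $B_l$. Apply the law of large numbers to the remainder, and expand $x_l^{\tau'}-x^{\tau'}_{l\setminus i}$ by (18). Its leading part has conditional mean $\beta(l)\,\mathbb E_l(w_{il}^{\alpha\kappa}w_{il}^{\kappa'\alpha'})\,x^{\lambda'}_{i\setminus l}$, which gives the third term. The other part, $\mathbb E_l(\sqrt r\,w_{il}^{\alpha\kappa}\Delta)$, is determined by the side of the edge containing $i$. Testing it against its own direction in (18) shows that it is $O(r^{-1/2})$. □

*Proof of Thm. 4.1.* By Lem. 4.2 we may work on $\mathbb T$. By (15), the maps $e_\tau\mapsto x^\tau$ and $e_\alpha\otimes e_\kappa\mapsto w^{\alpha\kappa}$ are asymptotically isometric on finite combinations. Equations (16) and (17) are (6) and (7) on basis vectors.

It remains to see that negligible errors stay negligible under the operations. All fields involved are bounded combinations of constrained monomials, a class that the operations preserve. If $X\to0$ in norm, then by (14) and Lem. 4.2,
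$$\langle\mathcal A(X,Y),\mathcal A(X,Y)\rangle=\langle X,\mathcal A(X,Y)Y\rangle\to0.$$
The identities $\langle RY,RY\rangle=\langle R,\mathcal A(RY,Y)\rangle=\langle Y,R^TRY\rangle$ and their transposes handle the other cases. Induction on the expression completes the proof. □

## 5. From polynomials to the algorithms

We return to the normalization of Sec. 2. Thm. 2.1 requires control of the stepsizes, the scaling matrices and the starting point, none of which is polynomial. This control comes from symmetry and Gaussian concentration. Constants $C$ may depend on the expression considered, but not on $n$.

We use concentration in the following form. If a real function of $G$ is $L$-Lipschitz on a set, it has an $L$-Lipschitz extension, which is within $Lt/\sqrt m$ of its median except with probability $2e^{-t^2/2}$.

### 5.1. Regular fields

Let $[X]=\delta^{-1/2}\max_i\|X_{N(i)}\|$, where the subscript selects rows and $i$ ranges over the opposite side. Summing over rows gives
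$$\sqrt\delta\,\|\mathcal A(X,Y)\|_F\le\|X\|_F[Y],\qquad\|RY\|_F\le\min\big(\|R\|\|Y\|_F,\ \sqrt\delta\,\|R\|_F[Y]\big),\tag{19}$$
together with the transposed bounds.

The law of $G$ is invariant under sign changes of rows and under right multiplication by orthogonal matrices. This group acts in the same way on left and right fields, and by row and column signs on edge fields. A field is *regular* if it is equivariant and $C$-Lipschitz on an invariant event of overwhelming probability. Here we use Frobenius norms, multiplied by $\sqrt\delta$ for edge fields.

**Lemma 5.1.** *For regular left fields $X,X'$ and a regular edge field $R$, w.o.p.*
$$\|X\|+[X]+\|R\|\le C,\qquad\|X^TX'-\theta_nI\|\le C\sqrt\delta,$$
*where $\theta_n$ is deterministic. The same holds for right fields.*

*Proof.* Extend the fields by Kirszbraun's theorem and average over the group, so that they are globally Lipschitz and equivariant. The row $x_j$ is odd in $g_j$, so the Gaussian Poincaré inequality in $g_j$ gives $\mathbb E|x_j|^2\le Cr/n$. By rotation invariance, $\mathbb E|X_S\xi|^2\le C|S|/n$ for every unit $\xi$. Concentration, a net of size $5^r$ and a union bound over vertices give $\|X\|\le C$ and $\|X_{N(i)}\|\le C\sqrt\delta$.

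On the resulting invariant event, $\langle X\xi,X'\xi'\rangle$ is bounded and $C$-Lipschitz. By rotation invariance its integral over that event is $\theta_n\langle\xi,\xi'\rangle$. A net of pairs gives the last assertion.

The edge field has mean zero by sign symmetry. Thus ${\rm tr}(R^TB)$ is subgaussian with parameter $C\|P_\Omega B\|_F/\sqrt r$ for every $B$. Talagrand's comparison theorem [22, Sec. 8.6] bounds the expected supremum of such a process by a constant times that of the corresponding Gaussian process. Hence $\mathbb E\|R\|\le Cr^{-1/2}\mathbb E\|P_\Omega\Xi\|$, for a standard Gaussian matrix $\Xi$. By [2], $\mathbb E\|P_\Omega\Xi\|\le C(\max_i\sqrt{|N(i)|}+\sqrt{\log n})\le C\sqrt r$. Concentration completes the proof. □

A regular field has *value* $x$ if, for every $\eta>0$, some polynomial field is w.o.p. within $\eta$ of it, in the norm of Sec. 4, and has value within $\eta$ of $x$.

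**Lemma 5.2.** *Regular fields with values are closed under linear combinations and the three operations, and their values transform accordingly. Their inner products converge w.o.p. to those of their values, and $\|X^TX'-\langle x,x'\rangle I\|\to0$. They are also closed under:*

*(i) multiplication by a function of such inner products that is smooth near their limits;*

*(ii) right multiplication by $(Y^TY)^{-1}$ or $(Y^TY)^{-1/2}$ when $Y$ has value $y\ne0$, which divides the value by $|y|^2$ or $|y|$.*

*Proof.* By (19) and Lem. 5.1 the three operations preserve regularity. In particular polynomial fields are regular. Their moments grow at most polynomially in $n$, so Thm. 4.1 identifies $\lim\theta_n$ for them. Edge inner products reduce to these by (14), and the general case follows by approximation.

To find the value of $\mathcal A(X,Y)$, first replace $X$ by a polynomial field $X'$, at a cost controlled by $[Y]$. Then, with $X'$ fixed, replace $Y$, at a cost controlled by $[X']$. For $RY$, replace $Y$ first and then $R$.

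Inner products of regular fields are invariant and $Cr^{-1/2}$-Lipschitz, while the fields have size at most $C\sqrt r$ in the norms defining regularity. This gives (i). For (ii), $Y^TY$ is $C$-Lipschitz and close to $|y|^2I$ in operator norm. □

### 5.2. The starting point

Let $M=\delta^{-1}P_\Omega(Z^0)$.

**Lemma 5.3.** *For every $\eta>0$, w.o.p. $\|M-Z^0\|\le\beta_1+\beta_2+\eta$.*

*Proof.* Write $N=M-Z^0=nL\circ Z^0$, where $L=(A-\delta\mathbf 1\mathbf 1^T)/(\delta n)$ and $\circ$ is the entrywise product. Given $Y=Y_\star$, this is a centred Gaussian matrix. By [1, Cor. 2.2 and Lem. 2.5],
$$\mathbb E\|N\|\le\Sigma+C(v\Sigma)^{1/2}(\log n)^{3/4},\qquad\Sigma=\|\mathbb ENN^T\|^{1/2}+\|\mathbb EN^TN\|^{1/2},$$
where $v^2$ is the norm of the covariance matrix of the entries.

The rows are independent, so $v^2\le C([Y]^2/\delta+\|Y\|^2)/m=O(1/r)$. The matrix $\mathbb ENN^T$ is diagonal, with entries $\beta_2^2+o(1)$. The matrix $\mathbb EN^TN=(n^2/m)(L^TL)\circ(YY^T)$ has diagonal entries $\beta_1^2+o(1)$. We show that its off-diagonal part is negligible.

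For symmetric $K$ with zero diagonal, let $h(K)=n\,\mathbb E\|K\circ(YY^T)\|$. Decouple the two copies of $Y$, and apply the noncommutative Khintchine inequality [1, (1.2)] to one of them. This gives
$$h(K)^2\le C\log n\,\Big(r\max_j(K^2)_{jj}+h({\rm off}(K^2))\Big),$$
where ${\rm off}$ removes the diagonal.

Put $K_0={\rm off}(L^TL)$ and $K_{l+1}={\rm off}(K_l^2)$. By (3), $\|K_l\|\le n^{-2^{l+1}\nu}$, and the rows of $K_l$ have norm at most $Cn^{-\nu}/\sqrt r$. Schur's inequality for entrywise products gives $h(K_l)\le Cr\|K_l\|$, which is polynomially small for a large fixed $l$. Working back, $h(K_0)\to0$.

Finally, $\|N\|$ is $C\delta^{-1/2}$-Lipschitz on an event of overwhelming probability, so it concentrates at scale $r^{-1/2}$. □

**Lemma 5.4.** *Up to an orthogonal factor on the right, $Y_0$ is a regular field with value $\bar v$.*

*Proof.* Let $\mathbf M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$, and let $\mathbf M^{(i)}$ be its minor without vertex $i$.

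*Step 1: a spectral gap.* By Lem. 5.3 and interlacing, w.o.p. each of these matrices has norm below $3$ and at most $r$ eigenvalues above $\beta_1+\beta_2+\eta$.

The pair $(e,e)$ is not orthogonal to $(\bar u,\bar v)$. So there is a polynomial $q$ such that $U=q(\mathbf M)G$ has value as close as we wish to $(\bar u,\bar v)/\sqrt2$. By Lem. 5.2, $U^TU$ and $U^T\mathbf MU$ are close to $I$ and $\sigma I$ in operator norm. The rows of $U$ have norm $O(\sqrt\delta)$, so this remains true when any one of them is deleted. Hence each matrix has $r$ eigenvalues above $\sigma-\eta$.

Let $\mathcal C$ be the circle with diameter $[(\sigma+\beta_1+\beta_2)/2,\,4]$. There is an invariant event $\mathcal G$ of overwhelming probability on which all these spectra stay a fixed distance from $\mathcal C$ and $\|G\|+[G]\le C$. Fix $\zeta\in\mathcal C$ and put $F=(\zeta-\mathbf M)^{-1}G$.

*Step 2: the rows of $F$.* We claim that $\varphi_i=\delta^{-1}\mathbb E(|f_i|^2\mathbf 1_{\mathcal G})$ is bounded. Let $F^{(i)}$ be the analogue of $F$ for the minor, and let $\mu_i$ be column $i$ of $\mathbf M$. On $\mathcal G$, Schur complements give
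$$|f_i|\le C\big(|g_i|+|\mu_i^TF^{(i)}|\big),\qquad\|F_{N(i)}-F^{(i)}_{N(i)}\|_F\le C|f_i|.$$
In $\mu_i^TF^{(i)}=\delta^{-1}g_i^TG_{N(i)}^TF^{(i)}_{N(i)}$, the vector $g_i$ is independent of the other factors. Enlarge $\mathcal G$ to the event that the resolvent of the minor, the remaining rows of $G$, and $\delta^{-1/2}G_{N(i)}$ have bounded operator norms. This event does not depend on $g_i$, and the enlargement has negligible probability. Integrating over $g_i$ gives
$$\varphi_i\le C+\frac Cr\sum_{j\in N(i)}\varphi_j.$$

Let $P$ be the adjacency matrix of the graph divided by $r$. It has bounded row and column sums. By (3) it is the sum of a matrix with entries $O(1/n)$ and a matrix of norm $O(n^{-\nu})$. So $P^l$ has entries $O(1/n)$ for a fixed $l\ge1/\nu$. Iterating the inequality $l$ times, and using $\sum_i\varphi_i\le Cr/\delta\le Cn$, proves the claim.

*Step 3: a bound on $[F]$.* Split the columns into $J$ blocks of size at most $2r/J$. The constants in this step do not depend on $J$ until it is chosen. For a block $B$ let $\Phi=1+[F_B]$. For $G,G'\in\mathcal G$,
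$$F_B-F_B'=(\zeta-\mathbf M')^{-1}\big((\mathbf M-\mathbf M')F_B+G_B-G_B'\big),$$
so (19) and symmetry give
$$\|F_B-F'_B\|_F\le C\min(\Phi,\Phi')\,\|G-G'\|_F.\tag{20}$$
Thus $\log\Phi$ is $C\delta^{-1/2}$-Lipschitz on $\mathcal G$, and w.o.p. $\Phi_0\le\Phi\le2\Phi_0$ for some number $\Phi_0$.

On that event, for a real unit vector $\xi$ supported in $B$, the function $\delta^{-1/2}|F_{N(i)}\xi|$ is $C\Phi_0\delta^{-1/2}$-Lipschitz. By Step 2, rotation invariance and Markov's inequality, it is at most $C$ with probability $3/4$. Concentration and a net of size $5^{2r/J}$ now give $\Phi_0\le C+C\Phi_0/\sqrt J$. For a large constant $J$ this bounds $\Phi_0$, and hence $[F]$. The estimates are uniform in $\zeta$, and a union bound over $n$ equally spaced points extends them to all of $\mathcal C$.

*Step 4.* By (20), $\Pi G=(2\pi\mathrm i)^{-1}\oint_{\mathcal C}F\,d\zeta$ is regular, where $\Pi$ projects onto the top $r$ eigenvectors of $\mathbf M$. Approximating the projection by polynomials shows that its value is $\frac12(\bar c_1+\bar c_2)(\bar u,\bar v)$. Its lower block $\tilde Y$ therefore has full rank, and it spans the same space as $Y_0$. The required field is $\tilde Y(\tilde Y^T\tilde Y)^{-1/2}$. □

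*Proof of Thm. 2.1.* An orthogonal factor in $Y_0$ does not affect $X_kY_k^T$. With $R=\mathcal A(X_\star,Y_\star)-\mathcal A(X,Y)$, a half-step is
$$X\mapsto X+\frac{\langle RY,D\rangle}{\langle\mathcal A(D,Y),\mathcal A(D,Y)\rangle}D,\qquad D=RY\ \text{ or }\ D=RY(Y^TY)^{-1}.$$
The two choices of $D$ have proportional values. By Lems. 3.1, 5.2 and 5.4 and induction, both algorithms produce regular fields with values $x_k,y_k$. By Lem. 5.2, $\|Z^0\|_F^2/r\to1$ and
$$\frac1r\|X_kY_k^T-Z^0\|_F^2\to|x_k|^2|y_k|^2-2\langle x_k,e\rangle\langle y_k,e\rangle+1=\varepsilon_k^2.$$
The dichotomy is Lem. 3.3. □

## 6. Failure of nuclear norm minimization

Thm. 2.3 follows from the absence of a dual certificate in the limit.

**Lemma 6.1.** *For every $R\in\mathcal H\otimes\mathcal H$ we have $\|M(R)\|\ge(\beta_1+\beta_2)|R|$. If $\langle R,z\rangle=1$ and $\|M(R)\|\le1$, then $\rho\le\rho_{\rm nuc}$.*

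*Proof.* For the first claim take $|R|=1$. Then $T=S_{R^T}S_R$ is an isometry with range orthogonal to $e$, so the vectors $T^je$ are orthonormal. Let $y=l^{-1/2}\sum_{j<l}T^je$ and $x=S_Ry$. As $l\to\infty$, $y$ tends weakly to zero, so $Ry\to0$. By (7),
$$\langle M(R)y,x\rangle=\langle Ry,x\rangle+\beta_1+\beta_2\langle y,Ty\rangle\to\beta_1+\beta_2.$$

For the second claim, $\langle M(R)e,e\rangle=1$ forces $M(R)e=M(R)^*e=e$. By (7), $|Re|^2=1+\beta_1^2|R|^2$ and $|R^Te|^2=1+\beta_2^2|R|^2$. Hence
$$|R|^2\ge|Re|^2+|R^Te|^2-1=1+\rho|R|^2.$$
With the first claim this gives $(\beta_1+\beta_2)^2\le1-\rho$, which by (5) is $\rho\le\rho_{\rm nuc}$. □

*Proof of Thm. 2.3.* Let $\mathcal K$ be the closed convex hull of $\{\mathcal A(x,y):|x|,|y|\le1\}$. Suppose $z\notin\theta\mathcal K$ for every $\theta<1$. Separation gives $R_\theta$ with $\langle R_\theta,z\rangle=1$ and $\|M(R_\theta)\|\le1/\theta$. These are bounded as $\theta\to1$, and a weak limit contradicts Lem. 6.1. So $z\in\theta\mathcal K$ for some $\theta<1$.

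For any $\eta>0$ there are then finitely many finitely supported vectors $x^l,y^l$ with
$$\sum_l|x^l||y^l|\le\theta,\qquad\Big|z-\sum_l\mathcal A(x^l,y^l)\Big|\le\eta.$$
Every $e_\tau$ and every $e_\alpha\otimes e_\kappa$ is the value of a polynomial field, by induction on the number of leaves in (6) and (7). Choose polynomial fields $X^l,Y^l$ with values $x^l,y^l$, and put
$$Z'=\sum_lX^l(Y^l)^T,\qquad Z=Z'+P_\Omega(Z^0-Z').$$
Then $Z$ is feasible for (1). By Lem. 5.2, w.o.p.
$$\|Z\|_*\le\sum_l\|X^l\|_F\|Y^l\|_F+\sqrt m\,\|P_\Omega(Z^0-Z')\|_F\le\big(\theta+\eta/\beta_2+o(1)\big)r.$$

On the other hand $\|Z^0\|_*=(1+o(1))r$. Testing against the polar factor of $Z^0$ shows that every minimizer $\hat Z$ satisfies $\|Z^0\|_*-\|\hat Z\|_*\le\sqrt r\,\|Z^0-\hat Z\|_F$. For small $\eta$, its relative error is therefore at least $(1-\theta)/2$. □

## 7. Conclusion

Under severe undersampling, ASD and ScaledASD follow one deterministic iteration, which depends on neither the dimensions nor the admissible pattern. This accounts for their common phase transition and nearly equal iteration counts in Tabs. 1 and 3 of [20]. For every aspect ratio they succeed throughout $\rho_{\rm nuc}<\rho\le1.08\rho_{\rm nuc}$, where nuclear norm minimization fails. For sufficiently elongated matrices the same holds at any given $\rho\in(1/2,1)$.

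Two limitations remain. The theorems give every fixed accuracy as $n\to\infty$, and do not assert convergence to $Z^0$ at a fixed size. Also, for square matrices the proved range $\rho\le0.36$ is well short of the observed $0.9$, and our argument evaluates only the first iteration explicitly. By Thm. 2.1, success at any larger $\rho$, when it occurs, can be certified by evaluating finitely many steps of the limiting iteration.
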